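# Beyond Auditing: The Price of Removing Privacy Leakage from a Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision leaks a sensitive feature when no individual with the same open profile and the opposite sensitive value receives that decision. Sonna, Grastien and Benn showed that detecting such leakage is $\Sigma_2^P$-complete, and left open how to remove it while keeping the model accurate. We determine the cost of doing so against all observers at once.

Suppose that there are $m$ decisions, that each observer misses at least $d$ features besides the sensitive one, and that each individual must be shielded by $k$ others. Let $N$ be the $m$-th largest binomial coefficient $\binom dj$. If $\mathrm{poly}(d)\le k\le N/\mathrm{poly}(d)$, every process has a deterministic repair that changes a fraction at most $(1+O(1/d))(m-1)k2^{-d}$ of its decisions, whatever the number of features. This is asymptotically optimal and matches the cost of randomized response. If $k>(d+1)N$ and the features are numerous enough, no repair keeps all $m$ decisions.

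In particular, leakage can be removed at cost $2^{-d}\mathrm{poly}(d)$ with up to $d-O(1)$ decisions, while $d+2$ decisions cannot be kept at any cost. The repair is a polynomial-time wrapper that queries the model at most once.

## 1 Introduction

Abductive explanations give an exact account of what a decision discloses. In the framework of Sonna, Grastien and Benn (2025), an observer sees an individual's open features and decision. The individual is protected when the decision has a potentially applicable explanation that omits the sensitive literal. Equivalently, some other individual acts as a *shield*.

An audit can show that a shield is missing, but it does not say how to repair the model. Those authors list such sanitization as future work. For one known observer, it suffices to insert shields into each open profile. The difficulty is that different observers know different features, and the auditor rarely knows which. Each changed decision must then serve many observers, whose number grows without bound with the number of features.

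The question studied here is therefore: when can one deterministic process protect every feature of every individual against all these observers, and how much accuracy must it lose?

Section 3 defines the worst-case loss $P(d,m,k)$. With $N$ as in the abstract, there are three contributions.

1. We construct a black-box sanitizer that runs in polynomial time (Section 4).
2. We prove that, for an absolute constant $c$,
$$P(d,m,k)=(1+O(1/d))\,(m-1)k2^{-d}\qquad\text{whenever } d^c\le k\le N/d^c,$$
and that some decision must be abandoned once $k>(d+1)N$ (Theorem 1). So, up to a polynomial factor in $k$, every feasible level of protection is available at the cost of randomized response.
3. We locate the number of decisions that a leak-free process can retain to within an additive constant. We also determine the loss above this threshold, and the trade-off for a fixed number of decisions (Sections 5.3 and 5.4).

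## 2 Background

Randomized response (Warner 1965) replaces the true output by each alternative with probability $\rho$, at cost $(m-1)\rho$. Noiseless privacy (Bhaskar et al. 2011) and Pufferfish privacy (Kifer and Machanavajjhala 2014) allow the observer's uncertainty to take the place of noise. One cannot simply freeze the coins of randomized response. For fixed $d$ and many features, some open profile would receive no noise at all.

Our problem also belongs to the extremal theory of the hypercube. Ellis, Ivan and Leader (2024) used linear dependence to find a set of exponentially small density meeting every $d$-dimensional subcube. Alon (2024) obtained density $2^{-d/2+o(d)}$. The closest earlier result is that of Pejić (2026), who obtained $12d^22^{-d}$. That proof groups vertices by the subspaces they span, samples whole groups, and bounds the number of local configurations. We use these ideas, together with the dependence construction of Ellis, Ivan and Leader.

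Those theorems concern one set meeting each subcube once. Sanitization calls for $m$ *disjoint* sets, each meeting every subcube $k$ times. Disjointness is a real constraint, since Ramsey's theorem allows at most $d+1$ such sets (Alon, Krech and Szabó 2007). Our impossibility bound is that same argument, which Cohen and Shinkar (2015) also use for extractors. Colouring by Hamming weight attains $d+1$ sets and underlies the extractor of Kamp and Zuckerman (2007), but it uses every vertex.

What is new here is that the Ramsey bound and the trivial density bound can be approached simultaneously. The main steps are a property specific to binary codes (Lemma 4), a bound on collisions (Lemma 5), and a trichotomy that holds in every subcube (Lemma 8).

## 3 Preliminaries and Description of the Framework

### 3.1 Notation

- $V$ is a set of $n$ Boolean features. An individual $x\subseteq V$ is identified with its set of true features.
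- A decision process is a map $\Delta:2^V\to\mathbb Z_m$, where $m\ge2$. It *uses* the decisions in its image.
- A *cube* is a family $Q=\{S\cup T:T\subseteq F\}$ with $S\cap F=\emptyset$ and $|F|=d$. Its *layer* $j$ consists of the points with $|T|=j$.
- Distance is Hamming distance. Two points of one layer at distance $2r$ are $r$ *exchanges* apart. Once a cube is fixed, all neighbourhoods are taken inside it. A ball of radius $r\ge2$ then has at most $d^r$ points.
- $N(d,m)=\binom d{\lfloor(d+1-m)/2\rfloor}$ is the size of the $m$-th largest layer, and $N(d,m)=0$ for $m>d+1$. For $m\le d+1$, some $m$ consecutive layers each have at least $N(d,m)$ points.
- $k$ is an integer with $1\le k\le2^d$, and $\rho=k2^{-d}$.

Throughout, $c=2^{18}$, $n\ge d+1$, and $d$ is sufficiently large. Implicit constants are absolute unless stated otherwise.

### 3.2 Access Levels and Assumptions

**Observer.** An observer is a partition of $V$ into open features $V_O$ and private features $V_P$, with $|V_P|\ge d+1$. It sees the open profile and the decision, and may target any $s\in V_P$. It knows the deployed process completely, including any seed used to build it.

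**Auditor.** The auditor knows $d$ and can query $\Delta$, but knows neither the partition nor the target. As in the original framework, every combination of features is possible.

### 3.3 Shields and the Price of Sanitization

**Definition 1.** An individual $x'$ *shields* $x$ if the two agree on $V_O$, differ on $s$, and receive the same decision. A process is *$(d,k)$-private* if every individual has at least $k$ shields, for every observer and every target.

For $k=1$, this says that the process passes the audit of Sonna, Grastien and Benn for every such partition and every sensitive literal.

**Definition 2.** The *price of sanitization* is
$$P(d,m,k)=\sup_{n,\Delta,\mu}\ \min_{\Delta'}\ \Pr_{x\sim\mu}[\Delta'(x)\ne\Delta(x)],$$
where $\mu$ is any distribution of individuals and $\Delta':2^V\to\mathbb Z_m$ is $(d,k)$-private.

**Lemma 1.** A process is $(d,k)$-private if and only if every decision that it uses occurs at least $k$ times in every cube.

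**Proof.** ($\Leftarrow$) The individuals that agree with $x$ on $V_O$ and differ from it on $s$ include a cube.

($\Rightarrow$) Fix $F$ and a used decision $a$. Some cube with free set $F$ contains $a$. Whenever such a cube contains $a$ and $s\notin F$, the observer $V_P=F\cup\{s\}$ forces $k$ occurrences of $a$ in the cube obtained by flipping $s$. Every cube with free set $F$ is reached by a nonempty sequence of flips. ∎

### 3.4 Results Used

- **Edge isoperimetry** (Harper 1964). For $A\subseteq Q$, at least $\min(|A|,|Q\setminus A|)$ edges join $A$ to $Q\setminus A$.
- **Daykin's inequality** (1977). For finite families of sets $\mathcal A,\mathcal B$, we have $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$. Here $\vee$ and $\wedge$ denote the families of pairwise unions and intersections.
- **Limited independence** (Bellare and Rompel 1994). Let $q\ge4$ be even. If $Z$ is a sum of $q$-wise independent variables in $[0,1]$ and $t>0$, then
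$$\Pr[|Z-\mathbb EZ|\ge t]\le8\left(\frac{q\,\mathbb EZ+q^2}{t^2}\right)^{q/2}.\tag{1}$$

## 4 Sanitization at the Individual Level

This section defines the rule applied to one individual and studies its behaviour on nearby individuals.

### 4.1 Running Example

**Example 1.** An insurer assigns tariff 1 exactly to the applicants who have a medical condition $s$, and tariff 0 to the others. Every decision reveals $s$.

Take $d=3$. Impose tariff 0 when $|x|\equiv0\pmod4$ and tariff 1 when $|x|\equiv1\pmod4$, and otherwise keep the model's answer. Every cube contains four consecutive weights, so the new process is $(3,1)$-private. For large $n$, it changes about a quarter of all decisions.

With $m\le d+1$ tariffs, the same method costs about $(m-1)/(d+1)$. When $m$ is near $d$, almost nothing of the model survives. Our sanitizer uses the weight only on a very rare set of individuals, and uses a hash elsewhere.

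### 4.2 Formal Definition of Depth and Label

All linear algebra is over $\mathbb F_2$. Let $E_x\subseteq\mathbb F_2^V$ be the space of vectors supported on $x$.

A *frame* is a pair of matrices $H,G$ with columns indexed by $V$. Put $C'=\ker H$ and $C=\ker H\cap\ker G$, and define
$$\nu(x)=\dim(C\cap E_x),\qquad \kappa(x)=\dim(C'^\perp\cap E_{V\setminus x}),\qquad K(x)=G(C'\cap E_x).$$
We call the subspace $K(x)$ the *key* of $x$.

The *residue* of a feature $v$ over $x$ is the image of its unit vector in $\mathbb F_2^V/(C+E_x)$. For $T$ disjoint from $x$, rank–nullity gives
$$\nu(x\cup T)=\nu(x)+|T|-\operatorname{rank}(\text{residues of $T$ over }x).\tag{2}$$

**Lemma 2.** Every frame has the following properties.

(a) $\dim(C'\cap E_x)=\nu(x)+\dim K(x)=|x|+\kappa(x)-\operatorname{rank}H$.

(b) Adding a feature increases $\nu$ by 0 or 1, and decreases $\kappa$ by 0 or 1.

(c) If $\kappa(x\cap y)=\kappa(x\cup y)$, then $K(x\cup y)=K(x)+K(y)$.

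(d) *Duality.* Replacing $(C,C')$ by $(C'^\perp,C^\perp)$, and each individual by its complement, interchanges $\nu$ and $\kappa$ and preserves equality and inequality of keys.

**Proof.** For (a), apply rank–nullity to $G$ on $C'\cap E_x$, and use $(C'\cap E_x)^\perp=C'^\perp+E_{V\setminus x}$. Part (b) is immediate.

In (c), $\kappa$ takes the same value on $x$, $y$, $x\cap y$ and $x\cup y$. By (a), the subspace $(C'\cap E_x)+(C'\cap E_y)$ of $C'\cap E_{x\cup y}$ has full dimension. Now apply $G$.

For (d), the key $K(x)$ determines and is determined by $(C'\cap E_x)+C$. The orthogonal complement of this space is $(C^\perp\cap E_{V\setminus x})+C'^\perp$. ∎

This is the standard duality of nested linear codes.

A single frame is useful only on a limited range of weights, so we take one frame $(H_i,G_i)$ for each integer $i$. The matrix $H_i$ has $\max(0,(i-14)d)$ rows and $G_i$ has $28d$ rows. Let
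$$\operatorname{cap}_i(w)=\min\bigl(12,\ \max(0,\ 13-\lceil|w-id|/d\rceil)\bigr).$$
Frame $i$ is *active* at $x$ if $\operatorname{cap}_i(|x|)>0$, that is, if $\bigl||x|-id\bigr|\le12d$. At most 25 frames are active at any $x$, and only finitely many are ever active.

**Definition 3.** The *depth* of $x$ is
$$\delta(x)=\max_i\ \min\bigl(\operatorname{cap}_i(|x|),\ \max(\nu_i(x),\kappa_i(x))\bigr).$$
We call $x$ *regular* if $\delta(x)=0$, *intermediate* if $1\le\delta(x)\le11$, and *deep* if $\delta(x)=12$. The *label* $\lambda(x)$ consists of $|x|\bmod 2d$ and the ordered list of keys of the active frames.

A label can be encoded in $O(d^2)$ bits. By Lemma 2(b), depth changes by at most one along an edge, and also by at most one under an exchange.

The *main frame* of a cube $Q$ is $i=\lceil|S|/d\rceil$. Its cap is 12 throughout $Q$. Once $Q$ is fixed, the symbols $\nu,\kappa,K$ refer to this frame. Two facts will be used repeatedly:

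- A point of $Q$ with $\nu\ge12$ or $\kappa\ge12$ is deep.
- Points of $Q$ with equal labels lie in the same layer and have equal keys.

### 4.3 The Sanitizer

Choose the entries of the matrices uniformly and independently. Independently of them, choose a $q$-wise independent function $\xi$ from labels to $\{0,2^{-\ell},\dots,1-2^{-\ell}\}$ with uniform marginals. Here $\ell=\Theta(d^2)$ is at least the length of a label, and $q=\Theta(d^2)$ is even, with a sufficiently large constant. A random polynomial of degree less than $q$ over $\mathbb F_{2^\ell}$ provides such a function.

These choices are made once and may be published.

> **Algorithm 1: Sanitized decision $\Delta'(x)$**
>
> **Input:** an individual $x$, the process $\Delta$, and a rate $\pi\le1/m$.
>
> 1. If $x$ is deep, return $|x|\bmod m$.
> 2. Set $u=\xi(\lambda(x))$ and $a=\lfloor mu\rfloor$.
> 3. If $x$ is intermediate, return $a$.
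> 4. If $u<a/m+\pi$, return $a$.
> 5. Return $\Delta(x)$.

Depths and labels are computed by Gaussian elimination. Sampling and evaluation therefore take polynomial time, apart from at most one query to $\Delta$.

Suppose that frame $i$ is active at $x$. Its two matrices have at least $(i+14)d$ rows in total, so a union bound over $E_x$ gives $\Pr[\nu_i(x)>0]\le2^{|x|-(i+14)d}\le4^{-d}$. If $\kappa_i(x)>0$, the rows of $H_i$ restricted to $x$ are dependent. This has probability at most $2^{(i-14)d-|x|}\le4^{-d}$. Hence, for every $x$,
$$\Pr[\Delta'(x)\neq\Delta(x)]\le(m-1)(\pi+2^{-\ell})+50\cdot4^{-d}.\tag{3}$$

### 4.4 Theoretical Foundations

The next three lemmas hold for every choice of matrices.

Identify $F$ with $\{1,\dots,d\}$. The *type* of a cube is the map $T\mapsto(\delta(S\cup T),\lambda(S\cup T))$.

**Lemma 3.** Over all $n$ and all choices of matrices, there are $2^{O(d^2)}$ types.

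**Proof.** At most 26 frames are active somewhere on $Q$, and $|S|\bmod2d$ determines their caps on $Q$. Fix one of these frames. Let
$$J=\{u\in E_F:Hu\in H(E_S)\}.$$
Define a linear map $\psi:J\to\mathbb F_2^{28d}/K(S)$ by $\psi(u)=G(u+u')+K(S)$, where $u'\in E_S$ is any vector with $u+u'\in C'$. Then
$$K(S\cup T)/K(S)=\psi(J\cap E_T),$$
$$\dim(C'\cap E_{S\cup T})-\dim(C'\cap E_S)=\dim(J\cap E_T).$$
By Lemma 2(a), the triple $(K(S),J,\psi)$ determines all keys on $Q$ and all differences of $\nu$ and of $\kappa$ on $Q$. There are $2^{O(d^2)}$ such triples. Recording also $\min(12,\nu(S))$ and $\min(12,\kappa(S\cup F))$ determines the frame's contribution to the depth. ∎

The next lemma finds many labels near any point that has no deep point close to it in its own layer. It relies on the field being small.

**Lemma 4.** Let $x$ lie in layer $j$ of $Q$, where $2^{17}\le j\le d-2^{17}$. Suppose that no point within 14 exchanges of $x$ is deep. If $z$ is a non-deep point within 15 exchanges of $x$, then the points within five exchanges of $z$ have $\Omega(d^4)$ distinct keys.

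**Proof.** We use the hypotheses only through the bounds $\nu,\kappa\le11$. By duality we may therefore assume $j\le d/2$.

*Step 1: at most 13 features of $F\setminus x$ share a residue over $x$.* Otherwise, add 14 such features to $x$, obtaining $y$. By (2), $C\cap E_y$ contains a subspace $W$ of dimension 13.

Each feature of $y\setminus S$ defines a coordinate functional on $W$. There are more than $14\cdot2^{13}$ such features, so 14 of them define the same functional. Its kernel has dimension at least 12 and vanishes on all 14. Deleting them from $y$ gives a point of layer $j$, within 14 exchanges of $x$, with $\nu\ge12$. This is a contradiction.

*Step 2: make $\kappa$ constant.* Delete five features of $z\setminus S$ from $z$, obtaining $z^-$. The space $W'=C'^\perp\cap E_{V\setminus z^-}$ has dimension at most 16. So some $U\subseteq F\setminus(x\cup z)$ of size $\Omega(d)$ consists of features that define the same functional on $W'$.

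Choose $v\in U$ and put $z_0=z^-\cup\{v\}$. A vector of $W'$ that vanishes at $v$ vanishes on all of $U$. Thus $\kappa$ is constant between $z_0$ and $z_0\cup U$.

*Step 3: count keys.* We have $|z_0\setminus x|\le16$. By Step 1, at most $13\cdot2^{16}$ features of $U$ share a residue over $z_0$. Choose $U'\subseteq U\setminus\{v\}$ of size $\Omega(d)$ whose residues over $z_0$ are distinct. For each four-element set $T\subseteq U'$, the point $z_0\cup T$ is five exchanges from $z$.

Suppose that $T$ and $T'$ give the same key. By Lemma 2(c), $z_0\cup T\cup T'$ has that key too. By Lemma 2(a), adding $T'\setminus T$ to $z_0\cup T$ increases $\nu$ by $|T'\setminus T|$. By (2), the residues of $T'$ over $z_0$ then lie in the span of those of $T$.

That span has at most 16 elements. So each key arises from at most $\binom{16}4$ of the $\Omega(d^4)$ sets $T$. ∎

When a cube has few deep points, we can bound how often each label occurs in almost all of it.

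**Lemma 5.** Let $d^c\le k\le2^d/d^c$, and suppose that $Q$ has at most $kd^{82}$ deep points. Then there is a set $Y\subseteq Q$ of at least $(1-1/d)2^d$ non-deep points in which each label occurs at most $k/d^5$ times.

**Proof.** Let $Y$ consist of the points at distance more than 323 from every deep point. It omits at most $kd^{405}\le2^d/d$ points.

Let $x\neq y$ be points of $Y$ with the same label. Choose $T\subseteq x\setminus y$ of size $\min(323,|x\setminus y|)$. By Lemma 2(a), restricting $C'\cap E_x$ to the coordinates in $T$ is a map of rank
$$|T|+\kappa(x)-\kappa(x\setminus T)\ge|T|-11.$$
Since $K(x)=K(y)$, each $u\in C'\cap E_x$ has a partner $u'\in C'\cap E_y$ with $Gu=Gu'$. The vector $u+u'$ belongs to $C\cap E_{x\cup y}$ and agrees with $u$ on $T$. Therefore
$$\nu(x\cup y)\ge|T|-11.$$

Recall that $|x|=|y|$. If $|x\setminus y|\le323$, then $x\cup y$ is not deep, and so $|x\setminus y|\le22$. Otherwise, the inequality and its dual give
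$$\nu(x\cup y)\ge312,\qquad\kappa(x\cap y)\ge312.\tag{4}$$
Thus $x$ and $y$ are either at distance at most 44, or at distance more than 646 with (4) holding.

Let $\Phi$ be a label class in $Y$. Let $\Phi^*$ be a maximal subset of $\Phi$ whose pairwise distances exceed 44, so that $|\Phi|\le d^{44}|\Phi^*|$. If $|\Phi^*|=1$, we are done.

Otherwise, split $\Phi^*$ as evenly as possible into $\Phi_1$ and $\Phi_2$. Let $\mathcal A$ be the union of the balls of radius 300 around the points of $\Phi_1$. These balls are disjoint. By (4) and Lemma 2(b), all members of $\mathcal A\vee\Phi_2$ and $\mathcal A\wedge\Phi_2$ are deep. Daykin's inequality gives
$$\binom d{300}\frac{|\Phi^*|^2}6\le|\mathcal A||\Phi_2|\le(kd^{82})^2.$$
Hence $|\Phi^*|=O(kd^{-68})$ and $|\Phi|\le k/d^5$. ∎

## 5 Sanitization of a Decision Process

We first give two lower bounds. We then classify cubes into three kinds and show that Algorithm 1 supplies enough shields in each.

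### 5.1 Lower Bounds

**Lemma 6.** If $\rho\le1/(2m)$, then $P(d,m,k)\ge(m-1)\rho$.

**Proof.** Take $m$ disjoint cubes. Let $\Delta$ be constant on each, with a different decision on each, and let $\mu$ be uniform on their union. By Lemma 1, a private process using $r$ decisions agrees with $\Delta$ with probability at most $r(1-(r-1)\rho)/m$. Passing from $r$ to $r+1\le m$ adds $(1-2r\rho)/m\ge0$ to this bound. Its maximum is therefore $1-(m-1)\rho$. ∎

**Lemma 7.** Suppose that $k>(d+1)N(d,r)$. For $n$ large enough in terms of $d$ and $m$, every $(d,k)$-private process into $\mathbb Z_m$ uses fewer than $r$ decisions. Consequently $P(d,m,k)\ge1-(r-1)/m$.

**Proof.** Apply Ramsey's theorem successively to sets of sizes $1,\dots,d$. This gives a cube with $S=\emptyset$ on each of whose layers the decision is constant.

If at least $r$ decisions are used, one of them is absent from the $r-1$ largest layers (from all layers, if $r>d+1$). It occurs at most $(d+1)N(d,r)<k$ times, contrary to Lemma 1. For the last assertion, choose $\Delta$ and $\mu$ so that all $m$ decisions are equally likely. ∎

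### 5.2 From Individuals to Cubes

**Lemma 8.** Let $d^c\le k\le2^d/d^c$. Every cube $Q$ satisfies at least one of the following.

- **(I)** Every layer with at least $kd^c$ points contains at least $k$ deep points.
- **(II)** There are $k$ disjoint subsets of $Q$, each consisting of at least $d^{7/2}$ intermediate points with distinct labels.
- **(III)** There is a set of at least $(1-1/d)2^d$ non-deep points in which each label occurs at most $k/d^5$ times.

**Proof.** Let $A$ be the set of points within 14 exchanges of a deep point of their own layer. Let $B$ be the set of points outside $A$ that have a neighbour in $A$ and lie in a layer between $2^{17}$ and $d-2^{17}$.

*Claim: within distance 40 of each $x\in B$, there are $\Omega(d^4)$ intermediate points with distinct labels.*

A layer adjacent to that of $x$ contains a deep point at distance at most 29 from $x$. Let $y$ be a neighbour of that point in the layer of $x$. Then $\delta(y)\ge11$, and $y$ is within 15 exchanges of $x$.

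Walk from $x$ to $y$ by at most 15 exchanges. Let $z$ be the first point of the walk within six exchanges of a deep point, or let $z=y$ if there is none. In the first case, the nearest deep point of the layer is exactly six exchanges from $z$. In both cases $\delta(z)\ge6$, and no point within five exchanges of $z$ is deep.

All points within five exchanges of $z$ are therefore intermediate. They lie within distance 40 of $x$, and Lemma 4 proves the claim.

If $|B|\ge kd^{80}$, choose greedily $k$ points of $B$ at pairwise distance more than 80. The claim then gives (II).

Suppose instead that $|B|<kd^{80}$. The layers excluded from the definition of $B$ contain at most $2d^{2^{17}}\le k$ points. So at most $d(kd^{80}+k)\le kd^{82}$ edges leave $A$. By edge isoperimetry, either $A$ or its complement has at most $kd^{82}$ points.

If $|A|\le kd^{82}$, then Lemma 5 gives (III), because $A$ contains every deep point.

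If $|Q\setminus A|\le kd^{82}$, then every layer of size at least $kd^c$ contains at least $kd^{28}$ points of $A$. Each deep point of the layer accounts for at most $d^{28}$ of them, which gives (I). ∎

### 5.3 The Price of Sanitization

**Theorem 1.** Let $d$ be sufficiently large and let $m\ge2$.

(a) If $d^c\le k\le N(d,m)/d^c$, then
$$(m-1)\frac k{2^d}\ \le\ P(d,m,k)\ \le\ \Bigl(1+\frac5d\Bigr)(m-1)\frac k{2^d}.$$
With probability at least $1-4^{-d}$, Algorithm 1 with $\pi=(1+3/d)\rho$ makes every process $(d,k)$-private. Its expected cost satisfies the same upper bound.

(b) If $k>(d+1)N(d,m)$, then on sufficiently many features no $(d,k)$-private process uses all $m$ decisions. In particular, $P(d,m,k)\ge1/m$.

**Proof.** Part (b) is Lemma 7 with $r=m$. In (a) we have $m\le d+1$ and $\rho\le d^{-c}$. So Lemma 6 gives the lower bound, and $\pi\le1/m$.

For the upper bound, we show that every decision is assigned at least $k$ times in every cube by lines 1–4 alone. The alternatives of Lemma 8 depend only on the type. For each type, fix an alternative that holds and the sets witnessing it, before choosing $\xi$.

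*Case (I).* Some $m$ consecutive layers each have at least $N(d,m)\ge kd^c$ points. Line 1 assigns every decision to at least $k$ of their deep points.

*Case (II).* Fix one of the $k$ sets and a decision $a$. Let $Z$ count the points of that set that receive $a$. Their labels are distinct, so $Z$ is a sum of $q$-wise independent indicators, and
$$\mathbb EZ\ge d^{7/2}/(2m)\ge d^{5/2}/4.$$
With $t=\mathbb EZ$, the ratio in (1) is $O(d^{-1/2})\le1/4$. Thus $\Pr[Z=0]\le8\cdot2^{-q}$. If none of these events occurs, every decision appears in each of the $k$ disjoint sets.

*Case (III).* Let $Y$ be the witnessing set and fix $a$. Let $M$ count the points $x\in Y$ with $\xi(\lambda(x))\in[a/m,\,a/m+\pi)$. All these points receive $a$, whether they are regular or intermediate. Moreover,
$$(1+1/d)k\le(\pi-2^{-\ell})(1-1/d)2^d\le\mathbb EM\le2k.$$
Grouping points by label expresses $Z=Md^5/k$ as a sum of $q$-wise independent variables in $[0,1]$, with $\mathbb EZ\le2d^5$. With $t=d^4$, the ratio in (1) is $O(1/d)$. Hence $\Pr[M<k]\le8\cdot2^{-q}$.

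By Lemma 3, we have considered $2^{O(d^2)}$ bad events in total. For a large enough constant in $q$, their union has probability at most $4^{-d}$. Outside this union, Lemma 1 shows that $\Delta'$ is private, for all matrices and all $\Delta$.

By (3), each individual's decision changes with probability at most $(1+4/d)(m-1)\rho$. After conditioning on the absence of bad events, this probability is at most $(1+5/d)(m-1)\rho$. Averaging over $\mu$ gives one choice of matrices and $\xi$ with the required cost. ∎

In combinatorial terms, lines 1–4 give $m$ disjoint sets of total density $(1+O(1/d))\,mk2^{-d}$, each containing at least $k$ points of every cube.

For the original notion of leakage, where $k=1$, the theorem gives the following threshold.

**Corollary 1.** There is an absolute constant $c'$ such that, for $2\le m\le d-c'$,
$$(m-1)2^{-d}\le P(d,m,1)\le d^{c'}2^{-d},$$
and for $m>d-c'$,
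$$1-\frac{d+1}m\le P(d,m,1)\le1-\frac{d-c'}m+d^{c'}2^{-d}.$$

**Proof.** Take $c'=4c+2$. If $m\le d-c'$, then $N(d,m)\ge\binom d{2c+1}\ge d^{2c}$, so Theorem 1 applies with $k=d^c$.

For larger $m$, retain the $d-c'$ most probable decisions, replace the others by a retained one, and sanitize the result. The lower bounds are Lemma 6 and Lemma 7 with $r=d+2$. ∎

**Corollary 2.** Fix $0<\sigma<1$ and $\alpha>0$, and put $k=\lfloor2^{\sigma d}\rfloor$ and $m=\lfloor\alpha d\rfloor$. Define $\tau\in(0,1)$ by $h((1-\tau)/2)=\sigma$, where $h$ is the binary entropy function. As $d\to\infty$,
$$P(d,m,k)=\begin{cases}(1+o(1))\,\alpha d\,2^{-(1-\sigma)d}&\text{if }\alpha<\tau,\\[2pt] 1-\tau/\alpha+o(1)&\text{if }\alpha\ge\tau.\end{cases}$$

**Proof.** For fixed $0<\beta<1$, we have $N(d,\lfloor\beta d\rfloor)=2^{(h((1-\beta)/2)+o(1))d}$. The first case follows from Theorem 1.

In the second case, let $\varepsilon>0$ be small. Retain the $\lfloor(\tau-\varepsilon)d\rfloor$ most probable decisions and sanitize, which gives the upper bound. Lemma 7 with $r=\lfloor(\tau+\varepsilon)d\rfloor$ gives the lower bound. Let $\varepsilon\to0$. ∎

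### 5.4 A Fixed Number of Decisions

For fixed $m$, a simpler rule extends the result to constant values of $\rho$. Implicit constants in this subsection may depend on $m$.

**Theorem 2.** Fix $m\ge2$. Uniformly for $d^c\le k\le2^d/(2m)$,
$$P(d,m,k)=(1+O(d^{-1/3}))(m-1)k2^{-d}.$$

**Proof.** Lemma 6 gives the lower bound. Since $N(d,m)\ge2^d/d$, Theorem 1 leaves only the case $\rho\ge d^{-c-1}$. Use $\pi=(1+d^{-1/3})\rho$, and apply line 1 to all non-regular points. Inequality (3) still holds.

Fix a cube, and let $R$ be its set of non-regular points. This set is a Boolean combination of $O(1)$ monotone sets, namely weight thresholds and the sets $\{\nu_i>0\}$ and $\{\kappa_i>0\}$. The probability that a random edge between two consecutive layers crosses a monotone set equals the change in that set's layer density. So the layer densities of $R$ have total variation $O(1)$.

The layer counts of $R$ therefore have total variation $O(2^d/\sqrt d)$. It follows that each decision is assigned to at least
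$$\max\bigl(0,\ |R|/m-O(2^d/\sqrt d)\bigr)\ \ge\ \pi\bigl(|R|-O(2^d/\sqrt d)\bigr)\tag{5}$$
points of $R$, where we used $m\pi\le1$.

Put $r=\lceil(c+6)\log_2d\rceil$. Choose $x\in Q$ and an $r$-element set $I\subseteq F$ uniformly and independently. Each of $x\cup I$ and $x\setminus I$ is uniform given its layer, and its distribution is within $O(r/\sqrt d)$ of uniform in total variation. By monotonicity, each of the events $\nu(x)=0<\nu(x\cup I)$ and $\kappa(x)=0<\kappa(x\setminus I)$ has probability $O(r/\sqrt d)$. So for some $I$, the set
$$Y=\{x\in Q\setminus R:\ \nu(x\cup I)=\kappa(x\setminus I)=0\}$$
has at least $2^d-|R|-O(r2^d/\sqrt d)$ points.

For $x\in Y$, both $\nu$ and $\kappa$ vanish on the interval from $x\setminus I$ to $x\cup I$. The key is injective there. Indeed, if $y,y'$ have equal keys, then so does $y\cup y'$ by Lemma 2(c), and Lemma 2(a) forces $|y|=|y'|=|y\cup y'|$. Each label therefore occurs at most $2^{d-r}\le k/d^5$ times in $Y$.

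Fix one such $Y$ for each type. As in Case (III), with probability at least $1-4^{-d}$, every decision is assigned to at least $\pi|Y|-2k/d$ points of every chosen $Y$. Adding (5) gives at least
$$\pi2^d\bigl(1-O(r/\sqrt d)\bigr)-2k/d\ \ge\ k$$
occurrences in every cube. The cost bound follows from (3) as before. ∎

## 6 Discussion

### 6.1 Repairing Is Easier Than Auditing

Algorithm 1 never looks for a leak, so it avoids the $\Sigma_2^P$-complete auditing problem.

Corollary 1 also shows the limits of passing that audit. Every model with at most $d-c'$ decisions is exponentially close to one that passes for all observers. The number of shields is a more informative measure. With two decisions and a uniform prior on the private features, Lemma 1 bounds every observer's likelihood ratio by $(1-\rho)/\rho$, as for randomized response.

### 6.2 Impact on Explanations

If a $(d,k)$-private process is not constant, Lemma 1 shows that it is not constant on any cube. Every abductive explanation for it therefore has at least $n-d+1$ literals. Protection against all observers is thus compatible with high accuracy, but not with short exact explanations.

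### 6.3 Limitations and Future Work

The results are asymptotic in $d$. The constants are very large and have not been optimized, and we make no empirical claim. Theorem 1 leaves a polynomial gap in $k$ around the threshold, and the best constant in Corollary 1 is open.

The population distribution $\mu$ is arbitrary, but hard constraints known to the observer can rule out any useful repair. Suppose that exactly one of $n\ge md$ features is true. If the process is not constant on these individuals, then $d$ of them share a decision and some individual $\{s\}$ receives another. An observer who misses exactly those $d+1$ features identifies $\{s\}$ from its decision. It remains open which constraints permit cheap sanitization.

## 7 Conclusion

Counting forces a sanitizer to pay the cost of randomized response, and Ramsey's theorem limits the number of decisions it can keep. Up to polynomial factors in the number of shields, these are the only two obstacles. One polynomial-time wrapper meets both bounds, for every model and any number of features.
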